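# Prediction under latent factor regression with arbitrarily many factors: rank in place of sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction of $Y\in\mathbb R$ from $X\in\mathbb R^p$ under a latent factor regression model with no restriction on the number of factors. Best subset selection competes with every set $S$ of features at a variance cost of order $|S|\log p/n$. We show that when the feature noise is independent, or sparsely dependent, the size of $S$ can be replaced by the *rank* of its loading matrix. One tuning-free linear predictor therefore attains, up to logarithms, the risk bound of Principal Component Regression (PCR) on the best subset of features under the best rescaling. No condition is placed on factor strength, eigengaps, leverage, noise variances, or the loadings of the other features.

For independent noise, the rate is minimax up to one factor $\log n$. An example built from Reed–Muller codes shows that no predictor has this property under arbitrary noise dependence. Under a planted clique conjecture, no polynomial-time predictor has it either, even with two factors and white noise.

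## 1 Introduction

Consider the latent factor regression model
$$Y=Z^\top\beta+\varepsilon,\qquad X=AZ+W. \tag{1}$$
The factor $Z\in\mathbb R^K$ is unobserved, and $A\in\mathbb R^{p\times K}$ and $\beta\in\mathbb R^K$ are deterministic. The variables $Z,W,\varepsilon$ are centered and independent, with $\sigma^2=\mathbb E\varepsilon^2$ and $\Sigma_W=\mathbb E WW^\top$. The excess risk of the linear predictor $X^\top\alpha$ is
$$\mathcal E(\alpha)=\mathbb E(Y-X^\top\alpha)^2-\sigma^2=\mathbb E(Z^\top\beta-X^\top\alpha)^2 .$$
For $K\log n\lesssim n$, Bing, Bunea, Strimas-Mackey and Wegkamp (2020) proved that PCR with a suitably selected number of components has excess risk at most of order
$$(K+\log n)\frac{\sigma^2}{n}+\delta_W\,\beta^\top(A^\top A)^{-1}\beta,\qquad \delta_W=\|\Sigma_W\|_{\rm op}+\frac{\operatorname{tr}\Sigma_W}{n}. \tag{2}$$

Adding features never hurts the best linear predictor, but it can ruin (2). New features may be noisy, and they may bring new factors. A genomic panel can contain more factors than observations, although few of them matter for $Y$. Boivin and Ng (2006) documented that larger panels can give worse factor forecasts, and many methods now screen or reweight features before PCR.

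The natural target for these methods is (2), evaluated at the best subset and the best weights. Generic model selection does not reach it. Choosing among subsets of size $m$ costs $m\sigma^2\log p/n$, which cancels the benefit of the factor structure. We show that this cost can be avoided.

### 1.1 Contributions and organization of the paper

**1. An oracle inequality governed by rank.** Let $\mathcal E^*(S)$ be the excess risk of the best linear predictor based on $X_S$, and let $L=\log(p\vee n)$. Suppose $W$ has independent coordinates. The predictor of Section 2 satisfies
$$\mathcal E(\hat\alpha)\lesssim \log n\cdot\min_S\left\{\Big(1+\frac{|S|L}{n}\Big)\mathcal E^*(S)+\operatorname{rank}(A_S)\,\frac{\sigma^2L}{n}\right\} \tag{3}$$
with high probability. The minimum is over all $S$ with $1\le\operatorname{rank}(A_S)\le cn/(L\log n)$. Thus $\hat\alpha$ competes with predictors that use $n/L$ features, and pays only for the factors behind them. The proof rests on a master theorem, Theorem 1, which replaces the collection of all subsets by a much shorter list computed from the features alone.

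**2. Weighted PCR and Essential Regression.** Section 3 shows that the same predictor attains (2), up to logarithms, for the best weighting of the features. It also gives a bound for Essential Regression that does not involve $K$.

**3. Three limits.** Section 4 proves that (3) is minimax up to the leading factor $\log n$. It then shows that some restriction on the dependence of $W$ is necessary, and that the rate is out of reach in polynomial time under a planted clique conjecture. Our predictor takes exponential time, so the results describe what is statistically possible.

Table 1 illustrates the gain. In this example $p=n^4$, all noise variables are independent $N(0,1)$, and $X_j=Z^\top\beta+W_j$ on an unknown set $S$ of $n$ features. The other rows of $A$ are arbitrary.

| Method | Excess risk bound |
|---|---|
| PCR on $X_S$, with $S$ known | $\log n/n$ |
| PCR on all features | (2) does not apply if $K\ge n$ |
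| Best subset selection, or data splitting over PCR on subsets | $\sqrt{\log n/n}$ |
| Theorem 2, with $S$ unknown | $\log^2n/n$ |

*Table 1. Risk bounds when the useful features are hidden in a large panel.*

All proofs are in the Appendix.

**Notation.** We write $[m]=\{1,\dots,m\}$. The $j$th row of $A$ is $A_j\in\mathbb R^K$, and $A_S$ consists of the rows in $S$. The Euclidean norm is $\|\cdot\|$. The orthogonal projections onto a subspace $U$ and its complement are $P_U$ and $P_U^\perp$. Constants $c,C$, and those hidden in $\lesssim$, depend only on the constant $\gamma$ below.

## 2 Bounding the risk

### 2.1 Preliminaries

We observe $3n$ independent copies of $(X,Y)$, with $n\ge2$, and split them into three equal parts. The matrices of the first part are $\mathbf X,\mathbf Y,\mathbf Z,\mathbf W,\boldsymbol\varepsilon$, and $x_j\in\mathbb R^n$ is the $j$th column of $\mathbf X$. The dimension $K$ is arbitrary, and no matrix needs to have full rank.

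**Assumption 1.** For some $\gamma\ge1$, every linear form $\xi$ in $(Z,W,\varepsilon)$ satisfies $\mathbb Ee^{\xi}\le \exp(\gamma^2\mathbb E\xi^2/2)$.

**Assumption 2.** For some integer $\Delta\ge1$, there is a graph on $[p]$ with degrees at most $\Delta-1$ and the following property. The vectors $W_T$ and $W_{T'}$ are independent whenever $T$ and $T'$ are disjoint and no edge joins them.

Neither $\Delta$ nor the graph is known. Independent noise has $\Delta=1$, and larger values allow block and moving-average dependence. Put $\Lambda=\Delta\log n$ and $\psi_j=\mathbb EW_j^2\ge0$. For $\alpha\in\mathbb R^p$, define
$$r(\alpha)=1\vee\operatorname{rank}(A_{\operatorname{supp}\alpha}),\qquad |\alpha|_q=\big\|(\psi_j^{1/2}\alpha_j)_{j}\big\|_q,\qquad \mathcal A(\alpha)=\mathbb E\big[Z^\top(\beta-A^\top\alpha)\big]^2 .$$
If $\Delta=1$, then $\mathcal E(\alpha)=\mathcal A(\alpha)+|\alpha|_2^2$.

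### 2.2 A random subspace built from the features

The idea is to use some features as substitute responses for the others. We start from a distribution over the principal subspaces of weighted subsets. We then pass through fresh groups of features, and tilt the distribution toward subspaces that fit a random combination from each group. A useful combination is drawn only rarely, but its effect compounds. The cost of finding the subset is thereby shared among all the groups.

A *sparse subset* of $G\subseteq[p]$ contains each element of $G$ independently with probability $1/(p+1)$. It equals a given $B\subseteq G$ with probability at least
$$\exp(-1-2|B|L). \tag{4}$$

One run of the sampler is as follows. Draw $r\in[n]$ and $J\in\{0,\dots,n-1\}$ uniformly, and draw sparse subsets $D,D'$ of $[p]$. Let $Q$ be the projection onto the orthogonal complement of $\{x_j:j\in D\}$. Then perform steps (a)–(d) independently for $s=1,\dots,J$.

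**(a) Design.** Draw $d,m,M$ uniformly from $[n]$. Retain each feature independently with probability $1/d$. Independently put each retained feature in $G_0$ with probability $1/2$, and in each of $G_1,\dots,G_M$ with probability $1/(2M)$. Call $\omega=(d,m,M,G_0,\dots,G_M)$ the design.

**(b) Initial distribution.** Draw a sparse subset $T$ of $G_0$, and replace it by $\varnothing$ if $|T|>m$. Draw weights $h$ uniformly from $[n]^T$. Let $\pi_1$ be the law of $v=(T,h)$. Let $V(v)$ be the span of the top $r$ left singular vectors of the matrix with columns
$$h_j\,Qx_j/\|Qx_j\|,\qquad j\in T.$$
Here $0/0=0$, singular vectors with singular value zero are omitted, and ties are broken by a fixed rule. Write $P_v=P_{V(v)}$.

**(c) Updates.** For $u\in\mathbb R^n$, let $\pi^u$ be the distribution proportional to $\pi(v)\exp(\|P_vu\|^2)$. For $t\in[M]$, set
$$\pi_{t+1}=\mathbb E_{B,u}\,\pi_t^{u}. \tag{5}$$
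In this expectation $B$ is a sparse subset of $G_t$, and $u$ is uniform on the centered ball of radius $n^2$ in $\operatorname{span}\{Qx_j:j\in B\}$.

**(d) Draw.** Draw $t_s$ uniformly from $[M]$, and draw $v_s=(T_s,h_s)$ from $\pi_{t_s}$.

The run returns
$$U=\operatorname{span}\{x_j:j\in D\cup D'\}+\sum_{s\le J}V(v_s),\qquad \hat S=D\cup D'\cup\bigcup_{s\le J}T_s .$$
The subspace $U$ lies in the span of the columns indexed by $\hat S$. The sampler does not use $\mathbf Y$.

**Theorem 1.** *Under Assumptions 1 and 2, let $\alpha$ have support $S$, with $|S|L\le cn$ and $r(\alpha)\Lambda L\le cn$. With probability at least $1-C/n$ over $(\mathbf Z,\mathbf W)$, the following holds. One run of the sampler satisfies*
$$\dim U\le Cr(\alpha)\Lambda,\qquad |\hat S|\le13|S|,\qquad \frac1n\|P_U^\perp\mathbf ZA^\top\alpha\|^2\le C\Lambda|\alpha|_2^2 \tag{6}$$
*with conditional probability at least $\exp(-Cr(\alpha)\Lambda L)$.*

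Guessing $S$ succeeds with probability about $\exp(-|S|L)$. Theorem 1 puts the rank in the exponent instead. It does not claim that $S$ is recovered, which is impossible in general.

### 2.3 Upper bound of the risk

Perform $2^n$ independent runs. For run $i$, choose $\hat\alpha_i$ supported on $\hat S_i$ with $\mathbf X\hat\alpha_i=P_{U_i}\mathbf Y$. For each $l\in[n]$, select among $\hat\alpha_1,\dots,\hat\alpha_{2^l}$ the vector with the smallest squared prediction error on the second part of the data. Among these $n$ winners, let $\hat\alpha$ have the smallest error on the third part.

**Theorem 2.** *Under Assumptions 1 and 2, let $\alpha\in\mathbb R^p$ be any vector with $r(\alpha)\Lambda L\le cn$. With probability at least $1-C/n$,*
$$\mathcal E(\hat\alpha)\lesssim \mathcal A(\alpha)+\Lambda\left\{|\alpha|_2^2+\frac Ln|\alpha|_1^2+\frac Ln\,r(\alpha)\sigma^2\right\}. \tag{7}$$

The predictor does not depend on $\alpha$, so the right side may be minimized. Its terms have the following meaning.

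- The terms $\mathcal A(\alpha)$ and $|\alpha|_2^2$ account for the risk of the competitor.
- The term $|\alpha|_1^2L/n$ is the price of locating its features. It involves only their noise levels. It decays like $1/n$, whereas $\ell_1$ bounds without design conditions decay like $n^{-1/2}$.
- The last term is the cost of sparse regression on $r(\alpha)$ variables. It is the only term that contains $\sigma^2$.

**Remark 1.** The PCR predictors on the full panel, with $0,\dots,n$ components, can be added to the final selection. By Lemma 14, the resulting predictor satisfies (7). It also satisfies (2) under the conditions of Bing et al. (2020), whether or not Assumption 2 holds.

## 3 Analysis of subset selection, weighted PCR and Essential Regression

Assumptions 1 and 2 are in force in this section, and each bound holds with probability at least $1-C/n$.

**Corollary 3 (Subset selection).** *If $\Delta=1$, then (3) holds.*

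In particular, the predictor competes with the benchmark $\beta^\top(A^\top\Sigma_W^{-1}A)^{-1}\beta$ of Bing et al. (2020, Lemma 1), computed on any low-rank subpanel of at most $n/L$ features. The noise variances may be arbitrarily unequal. At the other extreme, ordinary linear regression is the case $Z=X$, $W=0$. There (7) gives the best subset selection bound with an extra factor $\log n$ in the variance term.

**Corollary 4 (Optimally weighted PCR).** *Let $\Omega$ be any diagonal $p\times p$ matrix, with zero entries allowed. Suppose that $\beta$ lies in the range of $A^\top\Omega$, and that $r=1\vee\operatorname{rank}(\Omega A)$ satisfies $r\Lambda L\le cn$. Then*
$$\mathcal E(\hat\alpha)\lesssim\Lambda L\left\{\frac{r\sigma^2}{n}+\delta_{\Omega W}\,\beta^\top(A^\top\Omega^2A)^{+}\beta\right\},$$
*where $\delta_{\Omega W}$ is defined as in (2) from $\Omega\Sigma_W\Omega$, and $+$ denotes the Moore–Penrose inverse.*

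The expression in braces is the bound (2) for the features $\Omega X$, without its $\log n$ term. The best $\Omega$ has $p$ free parameters and may depend on the whole distribution. For bounded $\Delta$, not knowing it costs only logarithms.

**Corollary 5 (Essential Regression).** *Suppose $\beta$ has $s\ge1$ nonzero entries, with $s\Lambda L\le cn$. For each $k$ with $\beta_k\ne0$, suppose there are $m$ pure features, meaning $A_j=\pm e_k$, with $\psi_j\le1$. Then*
$$\mathcal E(\hat\alpha)\lesssim\Lambda\left\{\frac{\|\beta\|^2}{m}+\frac Ln\big(\|\beta\|_1^2+s\sigma^2\big)\right\}.$$

Here $K$ may exceed $n$. The factors need not be separated, and irrelevant factors need not have pure features.

### 3.1 Existing results

Screening or weighting before PCR goes back at least to Bair et al. (2006), Boivin and Ng (2006) and Bai and Ng (2008). The closest work is by Giglio, Xiu and Zhang (2023), who require the factors to be strong only on an unknown subset. Hounyo and Li (2026) combine their selection step with rescaling. These procedures are computationally efficient. Their theory is asymptotic and concerns panels with few factors in total.

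Recent work sharpens the theory of spectral predictors on a given panel (Zhao, 2026; Kim et al., 2026; Dang, Patil and Rinaldo, 2026). It does not compare with an oracle that chooses the features. Sparse oracle inequalities (Bunea, Tsybakov and Wegkamp, 2007) and their versions for factor designs (Fan, Lou and Yu, 2024; Kelner et al., 2024) charge for every selected feature. We know of no earlier inequality that charges only for the rank.

If the columns of $\mathbf X$ are viewed as data points, Theorem 1 is related to list-decodable learning (Charikar, Steinhardt and Valiant, 2017; Diakonikolas, Kane and Stewart, 2018; Bakshi and Kothari, 2020). Those works also produce a short list, from which trusted data can select. In our problem the inliers are fewer than the dimension, have unknown and unequal noise levels, and have arbitrary leverage. Moreover, a prescribed combination of them must be recovered.

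Several ingredients have precedents. The update (5) is modeled on Bayesian prediction with sleeping experts (Koolen, Adamskiy and Warmuth, 2012), and averaging over rounds follows Yang and Barron (1999). Features serve as auxiliary responses in Blum and Mitchell (1998) and Ando and Zhang (2005). Our peeling argument resembles the repeated uniform sampling of Cohen et al. (2015).

## 4 Limits of prediction

In this section a predictor $\hat f$ may be nonlinear and randomized. Its excess risk is $\mathcal E(\hat f)=\mathbb E[(\hat f(X)-Z^\top\beta)^2\mid\hat f]$, where $(X,Z)$ is a new observation.

### 4.1 The minimax rate

Let $\Theta(m,r,\rho,\sigma)$ be the class of models with $\gamma=\Delta=1$ and response noise variance $\sigma^2$ that contain a set $S$ with
$$|S|\le m,\qquad \operatorname{rank}(A_S)\le r,\qquad \mathcal E^*(S)\le\rho .$$

**Theorem 6.** *If $1\le r\le m\le p^{1/4}$ and $p$ exceeds an absolute constant, then*
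$$\inf_{\hat f}\sup_{\Theta(m,r,\rho,\sigma)}\mathbb P\left\{\mathcal E(\hat f)\ge c\Big[\rho+\frac{\log p}{n}\big(m\rho+r\sigma^2\big)\Big]\right\}\ge c .$$

For $p\ge n$ and $rL\log n\le cn$, this matches (3) term by term, up to the leading $\log n$. We do not know whether that factor can be removed.

### 4.2 Arbitrarily dependent noise

The bound (2) allows any $\Sigma_W$, so one might hope to drop Assumption 2. This is impossible, even if the noise is white on the useful subset.

**Theorem 7.** *For infinitely many $n$, there is a family of Gaussian models (1) with $K=1$ and $p\le n^{3/2}$, together with a number $\mathcal B>0$, such that the following hold.*

1. *In each model, some set $S$ has $\operatorname{Cov}(W_S)$ proportional to the identity. Some $\alpha$ supported on $S$ has $\mathcal A(\alpha)=0$ and $|\alpha|_2^2+(|\alpha|_1^2+\sigma^2)/n\le\mathcal B$.*
2. *Every predictor satisfies $\mathcal E(\hat f)\ge c\,2^{\sqrt{(\log_2n)/2}}\,\mathcal B$ with probability at least $1/2$ in some model of the family.*

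This loss exceeds every power of $\log(np)$. It comes from dependence between the noise of the useful features and the rest of the panel. The intermediate case of dense noise correlations with bounded operator norm remains open.

### 4.3 Polynomial-time predictors

Consider the following special case of the example in Table 1:
$$X_j=Z_0+\sqrt\epsilon\,Z_1\mathbf 1\{j\in S\}+W_j,\qquad Y=Z_0+\sqrt\epsilon\,Z_1+\varepsilon. \tag{8}$$
All variables on the right are independent $N(0,1)$. Also $p=n^4$, $|S|=n$ and $0\le\epsilon\le1$.

We use an instance of the bipartite planted clique conjecture (see Brennan and Bresler, 2020). Fix $\delta\in(0,1/2)$.

**Assumption 3.** Consider testing a uniformly random $4n\times(n^4+1)$ binary matrix against the same matrix with a uniformly random $\lfloor n^{(1-\delta)/2}\rfloor\times(n+1)$ submatrix set to one. No randomized polynomial-time test has error probabilities summing to at most $1/2$ for all large $n$.

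**Theorem 8.** *Under Assumption 3, no predictor that is trained and evaluated in polynomial time satisfies $\mathbb P\{\mathcal E(\hat f)\le n^{-1/2-\delta}\}\ge2/3$ in all models (8) for all large $n$.*

In (8), all sample second moments are accurate to order $\sqrt{\log n/n}$ with high probability. Least squares over the simplex therefore attains this rate in polynomial time. If Assumption 3 holds for every $\delta$, the best polynomial-time exponent is thus $1/2$, while Theorem 2 attains exponent $1$.

# Appendix

Appendix A proves the results section by section. Appendix B collects four standard lemmas.

## A Main proofs

### A.1 Proofs for Section 2

#### Proof of Theorem 1

Write $r=r(\alpha)$. Since $c$ is small, $n$ is large and $r\Lambda$ is a small fraction of $n$.

**Step 1: removing the scale of the factors.** Let $S_+=\{j\in S:\psi_j>0\}$. For $j\in S_+$, put
$$a_j=A_j/\sqrt{\psi_j},\qquad b_j=\sqrt{\psi_j}\,\alpha_j,\qquad \tilde x_j=x_j/\sqrt{\psi_j}=\mathbf Za_j+w_j .$$
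The entries of $w_j$ have unit variance, and $\|b\|=|\alpha|_2$. For $g\in\mathbb R^{S_+}$, write $F(g)=\mathbf Z\sum_jg_ja_j$.

Choose $D_0\subseteq S\setminus S_+$ indexing a basis of $\mathcal N=\operatorname{span}\{A_j:j\in S\setminus S_+\}$. Among the images of the $a_j$ modulo $\mathcal N$, choose a basis of maximal volume, indexed by $D_1\subseteq S_+$. Set $D=D_0\cup D_1$, so that $|D|\le r$. We analyze the sampler with this $r$ and this $D$.

By Cramer's rule, $a_j-\sum_{i\in D_1}\lambda_{ji}a_i\in\mathcal N$ for some $|\lambda_{ji}|\le1$. The projection $Q$ annihilates $\mathbf Z\mathcal N$ and every $\tilde x_i$ with $i\in D_1$. Hence
$$Q\tilde x_j=Q\Big(w_j-\sum_{i\in D_1}\lambda_{ji}w_i\Big). \tag{9}$$

Let $D_2$ consist of $D_1$ and its neighbors in $S_+$, so that $|D_2|\le r\Delta$. Put $S_1=S_+\setminus D_2$. Let $\mathcal G$ be the event on which both of the following hold:

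- the conclusion of Lemma 11 for the span of $\{W_j:j\in S_+\}$;
- for every $j\in S_1$, the projection of $w_j$ onto $\operatorname{span}(\mathbf X_D,\mathbf Za_j)$ has squared norm at most $n/4$.

The latter span is independent of $w_j$ and has dimension at most $r+1$. Lemmas 11 and 12 therefore give $\mathbb P(\mathcal G^c)\le C/n$. On $\mathcal G$ we have $n/2\le\|w_j\|^2\le2n$, and
$$\sqrt n/2\le\|Q\tilde x_j\|\le2(r+1)\sqrt n,\qquad j\in S_1. \tag{10}$$
The upper bound follows from (9). The lower bound holds because $\|Q\tilde x_j\|$ is at least the distance from $w_j$ to $\operatorname{span}(\mathbf X_D,\mathbf Za_j)$.

**Step 2: representing a piece of the target in each group.** Let $C_0\ge24$ be a large absolute constant. Call $b'$ *admissible* if it is supported in $S_1$, each $b'_j$ lies between $0$ and $b_j$, and
$$|\operatorname{supp}b'|\ge6C_0r\Delta .$$
Given a design, let $I$ be the set of retained features in $\operatorname{supp}b'$ that have no retained neighbor. Put $T=I\cap G_0$ and $B_t=I\cap G_t$.

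Call a round $t\in[M]$ *good* if $|T|\ge|I|/3$, $|B_t|\ge r$, and the following holds for all $y\in\mathbb R^K$ and $\tau\ge0$:

> If $|a_j^\top y|\ge\tau$ for at least half of the $j\in T$, then the same is true for at least a quarter of the $j\in B_t$.

Call the design *adapted to $b'$* if at least half of its rounds are good and
$$d=\Delta,\qquad m=|I|\ge\frac{|\operatorname{supp}b'|}{6\Delta},\qquad M=\Big\lfloor\frac{|I|}{C_0r}\Big\rfloor .$$
None of these notions involves the data.

**Lemma 9.** *Let $b'$ be admissible. A random design is adapted to $b'$ with probability at least $n^{-5}$. For each adapted design and each good round $t$, there are vectors $g$ supported on $T$ and $\nu$ supported on $B_t$ such that:*

1. *each $g_j$ lies between $0$ and $b'_j$, and $g_j=b'_j$ for at least $|I|/12$ indices $j\in T$;*
2. *$\sum_j\nu_ja_j=\sum_jg_ja_j$ and $\|\nu\|^2\le4|I|\,\|b\|^2/r$.*

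*Proof.* Given $d=\Delta$, a feature of $\operatorname{supp}b'$ belongs to $I$ with probability at least $1/(e\Delta)\ge1/(3\Delta)$. The ratio $|I|/|\operatorname{supp}b'|$ is at most one, so it is at least $1/(6\Delta)$ with probability at least $1/(6\Delta)$. In that case $|I|\ge C_0r$. Given the retained set, $m$ and $M$ take the required values with probability $n^{-2}$.

Condition on these choices. The $a_j$ span a space of dimension at most $r$, so the sets $H=\{j\in I:|a_j^\top y|\ge\tau\}$ have VC dimension $O(r)$. They include $I$ itself. Apply Lemma 13 to $B=T$ with $q=1/2$, and to $B=B_t$ with $q=1/(2M)$. In both cases $q|I|\ge C_0r/2$. For large $C_0$, with probability at least $3/4$, both sets satisfy
$$\max_H\left|\frac{|B\cap H|}{q|I|}-\frac{|H|}{|I|}\right|\le\frac1{20}.$$
This gives the required sizes of $T$ and $B_t$. If $H$ contains half of $T$, it also gives $|H|/|I|\ge0.425$, and hence $|B_t\cap H|/|B_t|\ge0.375/1.05>1/4$.

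So each round is good with probability at least $3/4$. By Markov's inequality, at least half of the rounds are good with probability at least $1/2$. The design is therefore adapted with probability at least $n^{-3}/(12\Delta)\ge n^{-5}$.

Now fix a good round and put $\kappa=2\|b'_T\|_1/\sqrt{|B_t|}$. We claim that the compact convex sets
$$\Big\{\sum_{j\in T}\theta_jb'_ja_j:\ \theta\in[0,1]^T,\ \sum_j\theta_j\ge\frac{|T|}2\Big\},\qquad\Big\{\sum_{j\in B_t}\nu_ja_j:\ \|\nu\|\le\kappa\Big\}$$
intersect. Otherwise there is a $y$ such that every allowed $\theta$ satisfies
$$\sum_{j\in T}\theta_jb'_j\,a_j^\top y>\kappa\Big(\sum_{j\in B_t}(a_j^\top y)^2\Big)^{1/2}.$$
Let $\tau$ be a median of $|a_j^\top y|$ over $T$, and take $\theta_j=\mathbf 1\{|a_j^\top y|\le\tau\}$. The left side is at most $\tau\|b'_T\|_1$. Because the round is good, the right side is at least $\kappa\tau\sqrt{|B_t|}/2=\tau\|b'_T\|_1$. This is a contradiction.

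Take $\theta$ and $\nu$ that give a common point. Move $\theta$ to a vertex of the polytope in $[0,1]^T$ on which $\sum\theta_jb'_ja_j$ and $\sum\theta_j$ keep their values. A vertex has at most $r+1$ fractional coordinates. Hence at least $|T|/2-r-1\ge|I|/12$ coordinates equal one. Set $g_j=\theta_jb'_j$. Finally, $\kappa^2\le4|I|\|b\|^2/r$ by the Cauchy–Schwarz inequality. ∎

**Step 3: learning the piece.** Fix one choice of $(g,\nu)$ for each admissible $b'$, adapted design $\omega$ and good round $t$. Define
$$R^2=n\|g\|^2+|I|L\|b\|^2,\qquad\eta=\frac{rL}{64\gamma^2R^2},$$
$$\Phi_t=\Phi(b',\omega,t)=-\log\sum_v\pi_t(v)\exp\Big(-\frac\eta2\|P_v^\perp QF(g)\|^2\Big)\ \ge0 .$$
The quantities $g,\nu,R,\eta$ depend on $t$, but not on the data.

**Lemma 10.** *Fix an admissible $b'$ and an adapted design with $M'$ good rounds. Then*
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\exp\Big(\frac1{M'}\sum_{t\ \rm good}\Phi_t\Big)\Big]\le e^{CrL}.$$

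*Proof.* Let $\mathcal F_t$ be generated by $\mathbf Z$ and the columns of $\mathbf W$ in $D_1\cup G_0\cup\dots\cup G_t$. Then $Q$ and all the $P_v$ are $\mathcal F_0$-measurable, and $\pi_t$ is $\mathcal F_{t-1}$-measurable.

*A comparison subspace.* Let $v^*=(T,h)$, where $T=I\cap G_0$ and $h_j=\lceil2\|Q\tilde x_j\|/\sqrt n\rceil$, truncated to $[1,n]$. It is $\mathcal F_0$-measurable. On $\mathcal G$, (10) shows that no truncation occurs. It also shows that $V(v^*)$ is a top-$r$ left singular subspace of a matrix $\mathbf H$ with columns $\kappa_jQ\tilde x_j$, where $\kappa_j\in[2,4]$.

No edge joins two features of $T$. On $\mathcal G$, the matrix $(w_j)_{j\in T}$ therefore has operator norm at most $2\sqrt n$. The signal part of $\mathbf H$ has rank at most $r$, so $\|P_{v^*}^\perp\mathbf H\|_{\rm op}\le8\sqrt n$ by Weyl's inequality. Since
$$QF(g)=\mathbf H\,(g_j/\kappa_j)_{j\in T}-Q\sum_jg_jw_j,$$
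we obtain on $\mathcal G$
$$\|P_{v^*}^\perp QF(g)\|\le6\sqrt n\,\|g\|,\qquad\text{and hence}\qquad\eta\|P_{v^*}^\perp QF(g)\|^2\le rL. \tag{11}$$

*A substitute response.* For a good round, put
$$u_t=\sqrt\eta\sum_{j\in B_t}\nu_jQ\tilde x_j=f_t+\xi_t,\qquad f_t=\sqrt\eta\,QF(g),\qquad\xi_t=\sqrt\eta\,Q\sum_{j\in B_t}\nu_jw_j .$$
The set $B_t$ is disjoint from $D_1\cup G_0\cup\dots\cup G_{t-1}$, and has no edge to that set or within itself. Also $\eta\gamma^2\|\nu\|^2\le1/16$ by Lemma 9. Consequently,
$$\mathbb E\big[e^{\langle y,\xi_t\rangle}\mid\mathcal F_{t-1}\big]\le e^{\|y\|^2/32},\qquad y\in\mathbb R^n .$$
With $e_{t,v}=P_v^\perp f_t$, expanding the squares gives
$$\|P_vu_t\|^2-\|P_{v^*}u_t\|^2\le\|e_{t,v^*}\|^2-\|e_{t,v}\|^2+2\langle\xi_t,e_{t,v^*}-e_{t,v}\rangle+\|P_v\xi_t\|^2 .$$
By the Cauchy–Schwarz inequality and Lemma 12, the exponential of the last two terms has conditional mean at most
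$$\exp\Big(r+\tfrac14\|e_{t,v^*}-e_{t,v}\|^2\Big)\le\exp\Big(r+\tfrac12\|e_{t,v^*}\|^2+\tfrac12\|e_{t,v}\|^2\Big).$$
Define $N_t=\sum_v\pi_t(v)\exp(\|P_vu_t\|^2-\|P_{v^*}u_t\|^2)$. We have shown that
$$\mathbb E[N_t\mid\mathcal F_{t-1}]\le\exp\big(r+\tfrac32\|e_{t,v^*}\|^2-\Phi_t\big).$$
The right side is $\mathcal F_{t-1}$-measurable. Successive conditioning yields
$$\mathbb E\prod_{t\ \rm good}N_t\exp\big(\Phi_t-r-\tfrac32\|e_{t,v^*}\|^2\big)\le1. \tag{12}$$

*A lower bound on the product.* Work on $\mathcal G$. We have $\sqrt\eta\,\|\nu\|_1\le\sqrt n/4$, so (10) gives $\|u_t\|\le(r+1)n/2\le n^2/2$. By (4) and a volume comparison, the random pair in (5) satisfies $B=B_t$ and $\|u-u_t\|\le n^{-2}$ with probability at least $\exp(-1-6|B_t|L)$.

For such $u$ and every $v$, the numbers $\|P_vu\|^2$ and $\|P_vu_t\|^2$ differ by at most $2$. Thus $\pi_t^u\ge e^{-4}\pi_t^{u_t}$. In a good round, therefore,
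$$\pi_{t+1}(v^*)\ge e^{-5-6|B_t|L}\,\pi_t(v^*)/N_t .$$
In any other round, the event $B=\varnothing$ gives $\pi_{t+1}(v^*)\ge e^{-1}\pi_t(v^*)$. Moreover $\pi_1(v^*)\ge e^{-1-3|I|L}$ and $\pi_{M+1}(v^*)\le1$. Since $\sum_t|B_t|\le|I|$ and $M\le|I|$, multiplying these bounds gives
$$\prod_{t\ \rm good}N_t\ge e^{-15|I|L}\qquad\text{on }\mathcal G. \tag{13}$$

Combine (11)–(13), and use $|I|\le2C_0rM\le4C_0rM'$. We get
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\exp\sum_{t\ \rm good}\Phi_t\Big]\le e^{15|I|L+3M'rL}\le e^{CM'rL}.$$
Jensen's inequality for the power $1/M'$ finishes the proof. ∎

**Step 4: peeling.** We construct a random path, independent of the data, and call its law $\mathbb Q$. Let $b^1$ be the restriction of $b$ to $S_1$. As long as $b^s$ is admissible, do the following:

- draw a design $\omega_s$ conditioned to be adapted to $b^s$;
- draw $t_s$ uniformly among its good rounds;
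- set $b^{s+1}=b^s-g^s$, where $g^s$ is given by Lemma 9.

Let $J$ be the number of steps. Write $I_s,R_s,\eta_s,\Phi^{(s)}$ for the quantities of step $s$, and put $\Phi^{(s)}=0$ for $s>J$.

Step $s$ removes at least $|I_s|/12$ indices from the support, which is at least a fraction $1/(72\Delta)$ of it. Thus $J\le J_0=\lceil72\Lambda\rceil<n$ and $\sum_s|I_s|\le12|S|$. For each $j$, the numbers $g_j^s$ have a common sign and their absolute values sum to at most $|b_j|$. Therefore
$$\sum_sR_s^2\le n\|b\|^2+12|S|L\|b\|^2\le13n\|b\|^2. \tag{14}$$

Lemma 10, Jensen's inequality and Fubini's theorem give
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\exp\Big(\frac1{J_0}\sum_{s\le J_0}\mathbb E_{\mathbb Q}\Phi^{(s)}\Big)\Big]\le e^{CrL}.$$
By Markov's inequality, with probability at least $1-C/n$ the data lie in $\mathcal G$ and satisfy $\mathbb E_{\mathbb Q}\sum_s\Phi^{(s)}\le\varphi/2$, where $\varphi=C'J_0rL$. Fix such data. The paths with $\sum_s\Phi^{(s)}\le\varphi$ then have $\mathbb Q$-probability at least $1/2$.

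Along any such path, draw the $v_s$ independently from the corresponding distributions $\pi_{t_s}$. Put
$$\delta_s=\|P_{v_s}^\perp QF(g^s)\|,\qquad \Xi=\tfrac12\sum_s\eta_s\delta_s^2 .$$
The definition of $\Phi$ gives $\mathbb Ee^{-\Xi}\ge e^{-\varphi}$. Hence $\Xi\le\varphi+1$ with probability at least $e^{-\varphi}/2$. On this event $\sum_s\delta_s^2/R_s^2\le CJ_0$. The Cauchy–Schwarz inequality and (14) then give
$$\Big(\sum_s\delta_s\Big)^2\le C\Lambda n\|b\|^2. \tag{15}$$

Let $D'=D_2\cup\operatorname{supp}b^{J+1}$, which has at most $Cr\Delta$ elements. The remainder $b''=b-\sum_sg^s$ is supported on $D'$ and satisfies $\|b''\|\le\|b\|$. We have
$$\mathbf ZA^\top\alpha=\sum_{j\in S\setminus S_+}\alpha_jx_j+F(b'')+\sum_sF(g^s).$$
Let $U$ be the subspace formed from $D,D',v_1,\dots,v_J$. We bound the distance of each term from $U$.

- The first sum lies in $U$.
- The distance from $F(b'')$ to $U$ is at most $\|\sum_jb''_jw_j\|\le\sqrt{2n\Delta}\,\|b\|$. Here we use that the correlation matrix of $W_{S_+}$ has operator norm at most $\Delta$.
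- The distance from $F(g^s)$ to $U$ is at most $\delta_s$.

With (15), this proves the last inequality in (6). Also $\dim U\le|D|+|D'|+Jr\le Cr\Lambda$, and $|\hat S|\le|S|+\sum_s|I_s|\le13|S|$.

It remains to compare the sampler with $\mathbb Q$. By (4), the sampler chooses the $r,J,D,D'$ of a given path with probability at least $e^{-Cr\Delta L}$. By Lemma 9, it chooses each pair $(\omega_s,t_s)$ with probability at least $n^{-5}/2$ times the corresponding transition probability of $\mathbb Q$. Different paths give disjoint events. Summing over paths, (6) holds with probability at least
$$e^{-Cr\Delta L}\,(n^{-5}/2)^{J_0}\,e^{-\varphi}/4\ \ge\ e^{-C''r\Lambda L}.\qquad∎$$

#### Proof of Theorem 2

Let $r=r(\alpha)$ and $k=\lfloor c_1n/L\rfloor$, where $c_1$ is a small constant. If the constant $c$ in the theorem is small enough, then $k\ge r$.

We first make $\alpha$ sparse, without changing $A^\top\alpha$ or enlarging its support. The coordinates with $\psi_j=0$ can be replaced by at most $r$ of them. For the others, use the notation $a_j,b_j$ above and put $\tau=\|b\|_1/k$. Keep the coordinates with $|b_j|>\tau$, of which there are at most $k$.

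On the remaining coordinates, consider the vectors with the same signs as $b$, magnitudes in $[0,\tau]$, and the same values of $\sum|b_j|$ and $\sum b_ja_j$. They form a nonempty polytope. A vertex has at most $k$ coordinates of magnitude $\tau$ and at most $r+1$ other nonzero coordinates. We obtain $\alpha'$ with
$$A^\top\alpha'=A^\top\alpha,\qquad|\operatorname{supp}\alpha'|\le5k,\qquad r(\alpha')\le r,\qquad|\alpha'|_2^2\le|\alpha|_2^2+|\alpha|_1^2/k .$$

Apply Theorem 1 to $\alpha'$, and let $l=\lceil C'r\Lambda L\rceil$ with $C'$ large. Since $c$ is small, $l$ is a small fraction of $n$. With probability at least $1-C/n$, one of the first $2^l$ runs satisfies (6). Let $i$ be the first such run. Its subspace $U_i$ is independent of $\boldsymbol\varepsilon$. By Lemmas 11 and 12, with probability at least $1-C/n$,
$$\|\mathbf X\hat\alpha_i-\mathbf Z\beta\|^2=\|P_{U_i}^\perp\mathbf Z\beta\|^2+\|P_{U_i}\boldsymbol\varepsilon\|^2\lesssim n\mathcal A(\alpha)+\Lambda n|\alpha'|_2^2+r\Lambda\sigma^2 .$$

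There are at most $e^{130kL}$ sets $T\subseteq[p]$ with $|T|\le65k$. For small $c_1$, Lemma 11 therefore holds simultaneously for all the spaces $\operatorname{span}\{Z^\top\beta,X_j:j\in T\}$, with probability at least $1-C/n$. On this event,
$$\mathcal E(\hat\alpha_i)\le\frac2n\|\mathbf X\hat\alpha_i-\mathbf Z\beta\|^2 .$$

Finally, apply Lemma 14 to the first $2^l$ candidates, and again to the $n$ winners. This gives $\mathcal E(\hat\alpha)\lesssim\mathcal E(\hat\alpha_i)+\sigma^2(l+\log n)/n$, which proves (7). ∎

### A.2 Proofs for Section 3

For Corollary 3, let $\alpha$ be the best linear predictor on a minimizing set $S$. Then $\mathcal A(\alpha)+|\alpha|_2^2=\mathcal E^*(S)$ and $|\alpha|_1^2\le|S|\,|\alpha|_2^2$.

For Corollary 4, take $\alpha=\Omega y$ with $y=\Omega A(A^\top\Omega^2A)^+\beta$. Then $A^\top\alpha=\beta$, $r(\alpha)\le r$ and $\|y\|^2=\beta^\top(A^\top\Omega^2A)^+\beta$. Moreover,
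$$|\alpha|_2^2\le\|\Omega\Sigma_W\Omega\|_{\rm op}\|y\|^2,\qquad|\alpha|_1^2\le\operatorname{tr}(\Omega\Sigma_W\Omega)\|y\|^2 .$$

For Corollary 5, put $\alpha_j=A_{jk}\beta_k/m$ on the $m$ pure features of each relevant factor $k$. Then $A^\top\alpha=\beta$, $r(\alpha)=s$, $|\alpha|_2^2\le\|\beta\|^2/m$ and $|\alpha|_1\le\|\beta\|_1$.

In each case the claim follows from (7). ∎

### A.3 Proofs for Section 4

#### Proof of Theorem 6

It suffices to obtain each of the three terms separately. All noise variables below are Gaussian.

*The term $\rho$.* Let $Z$ be uniform on $\{\pm\sqrt\rho\}$ and let $\beta=1$. Put $X_1=Z+W_1$ with $\psi_1=\rho$, and let the other features be pure noise. Every predictor misses the sign of $Z$ with probability at least $\mathbb P\{N(0,1)>1\}$. Its excess risk is therefore at least $c\rho$.

*The term $r\sigma^2\log p/n$.* Let $X\sim N(0,I_p)$ and $Z=X_S$ with $|S|=r$, so that $\mathcal E^*(S)=0$. This is $r$-sparse linear regression, and the usual packing argument applies (Raskutti, Wainwright and Yu, 2011). There are $\exp(cr\log p)$ unit $r$-sparse vectors at mutual distance at least $c$. Scale them to squared norm $c'r\sigma^2\log p/n$ and apply Fano's inequality in $L^2$ of the law of $X$.

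*The term $m\rho\log p/n$.* Form $m$ disjoint blocks of $\lfloor p/m\rfloor$ features, and let $S$ contain one uniformly chosen feature from each block. Put
$$X_j=Z\,\mathbf 1\{j\in S\}+W_j,\qquad\psi_j=m\rho,\qquad\beta=1,$$
where $Z$ is uniform on $\{\pm\sqrt\epsilon\}$ and $\epsilon=m\rho\log p/(4(3n+1))$. Averaging the features in $S$ shows that $\mathcal E^*(S)\le\rho$.

Condition on $Z$ and $\varepsilon$ for the training observations and one test observation. Compare the law of the features, averaged over $S$, with the law of pure noise. If $S'$ is an independent copy of $S$, then
$$1+\chi^2=\mathbb E\,p^{|S\cap S'|/4}\le(1+2mp^{-3/4})^m\le\exp(2p^{-1/4}).$$
For large $p$, the total variation distance is at most $0.1$.

Under pure noise, the test factor is independent of everything observed. Under the mixture, therefore, $\hat f(X)Z\le0$ with probability at least $0.4$. The conditional probability of this event, given $S$ and $\hat f$, is then at least $1/4$ with probability at least $0.2$. In that case $\mathcal E(\hat f)\ge\epsilon/4$. ∎

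#### Proof of Theorem 7

The construction uses the restrictions of a polynomial to all lines, as in low-degree testing (Rubinfeld and Sudan, 1996).

Let $N\ge2$, $q=2^N$ and $n=q^{2N}$, so that $q=2^{\sqrt{(\log_2n)/2}}$. Each point of $\mathbb F_q^N$ lies on $\lambda=(q^N-1)/(q-1)$ affine lines, and there are $m=q^{N-1}\lambda$ lines. The line–point incidence matrix $H$ satisfies
$$H\mathbf 1=q\mathbf 1,\qquad H^\top H=(\lambda-1)I+\mathbf 1\mathbf 1^\top .$$
Let $\Pi$ project onto $\mathbf 1^\perp$ and put $\psi=(\lambda-1)/q^2$. Then $\Gamma=q^{-2}H\Pi H^\top\preceq\psi I$.

Take independent $N(0,1)$ variables $g_u$, $u\in\mathbb F_q^N$, and an independent vector $\zeta\sim N(0,\psi I-\Gamma)$. Let $\chi:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character. For each line $\ell$ and each polynomial $h$ on $\ell$ of degree at most $N$, define the feature
$$X_{\ell,h}=\frac1q\sum_{u\in\ell}\chi(h(u))\,g_u+\zeta_\ell .$$
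There are $p=mq^{N+1}\le n^{3/2}$ features.

The models are indexed by the polynomials $P(u)=u_1R(u_2,\dots,u_N)$, where $R$ is multilinear. Put
$$g^P_u=\chi(P(u))g_u,\qquad Z_P=q^{-N}\sum_ug_u^P,\qquad Y=Z_P+\varepsilon,\qquad\sigma^2=100q^{N-1}.$$
Regressing $X$ on $Z_P$ gives a Gaussian model (1) with $K=1$. On the set $S$ of all pairs $(\ell,P|_\ell)$,
$$X_S=Z_P\mathbf 1+\big(q^{-1}H\Pi g^P+\zeta\big).$$
The term in parentheses is $N(0,\psi I)$ and is independent of $Z_P$. The vector $\alpha=\mathbf 1_S/m$ has
$$\mathcal A(\alpha)=0,\qquad |\alpha|_2^2=\psi/m\le q^{-N-1},\qquad |\alpha|_1^2=\psi\le q^{N-1}.$$
This proves the first claim with $\mathcal B=102q^{-N-1}$.

For $P\ne P'$, the average of $\chi(P-P')$ is the fraction of points at which $R=R'$. By the Schwartz–Zippel lemma, this fraction is at most $(N-1)/q\le1/2$. Hence
$$q^{-N}\le\mathbb E(Z_P-Z_{P'})^2\le2q^{-N}.$$
Reveal $(g,\zeta)$ for every observation. This determines $X$, and its law does not depend on $P$. The Kullback–Leibler divergence between two models is then at most $3nq^{-N}/\sigma^2=0.03q$. The logarithm of the number of models is $2^{N-1}\log q\ge q/2$.

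Apply Fano's inequality to the rule that selects the $Z_P$ closest to $\hat f(X)$ in $L^2$. In some model, with probability at least $1/2$,
$$\mathcal E(\hat f)\ge q^{-N}/4=q\mathcal B/408.\qquad∎$$

#### Proof of Theorem 8

The first three transformations below are standard (Ma and Wu, 2015; Brennan, Bresler and Huleihel, 2018). As is usual for such reductions, algorithms may use real arithmetic and Gaussian sampling. Let $k=\lfloor n^{(1-\delta)/2}\rfloor$, let $S'$ be the set of planted columns, and let $\mu=c/\sqrt{\log n}$ with $c$ small.

*Gaussian entries.* Let $\phi$ be the standard normal density. Replace each one by a draw from $N(\mu,1)$. Replace each zero by a draw from the density proportional to $(2\phi(x)-\phi(x-\mu))_+$. The discarded negative part has mass at most $n^{-6}$. Up to total variation $o(1)$, the result is a standard Gaussian matrix, with $\mu$ added on the planted block under the alternative.

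*A Gaussian factor.* Multiply on the left by a Haar orthogonal matrix, and call the result $G$. Draw $R\sim\chi_{4n}$ and put $a=1\wedge R/(4\sqrt n)$. Replace $G$ by $aG+\sqrt{1-a^2}\,G'$, with $G'$ a fresh standard Gaussian matrix. The null law is unchanged. Under the alternative, up to total variation $o(1)$, the new $G$ is standard Gaussian noise plus
$$\sqrt{2\epsilon}\,\mathbf z\,\mathbf 1_{S'}^\top,\qquad\mathbf z\sim N(0,I_{4n}),\qquad\epsilon=\frac{\mu^2k}{32n}.$$
Note that $n^{-1/2-\delta}=o(\epsilon)$.

*Two copies.* With another fresh Gaussian matrix $G''$, put $G^\pm=(G\pm G'')/\sqrt2$. The two matrices have independent standard noise. Under the alternative they share the signal $\sqrt\epsilon\,\mathbf z\mathbf 1_{S'}^\top$. Add an independent $N(0,1)$ variable $Z_{0,i}^\pm$ to all entries in row $i$ of $G^\pm$.

*The test.* Suppose that a predictor as in the theorem exists. For each column $j$, train it on the first $3n$ rows of $G^+$, with column $j$ as the response and the other columns as features. On the last $n$ rows of both copies, compute
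$$s_i^\pm=\operatorname{sign}\big(\hat f(X_i^\pm)-Z_{0,i}^\pm\big).$$
Reject the null if, for some $j$, the empirical covariance of $s^+$ and $s^-$ exceeds $1/2$.

Under the null, the $2n$ signs are i.i.d. given $\hat f$. By Hoeffding's inequality and a union bound over $j$, the test rejects with probability $o(1)$.

Under the alternative, fix $j\in S'$. The data then follow (8). With probability at least $2/3-o(1)$, the excess risk is $o(\epsilon)$. On this event, Markov's inequality shows that each $s_i^\pm$ equals $\operatorname{sign}(z_i)$ with conditional probability $1-o(1)$. The empirical covariance then tends to one in probability.

The two error probabilities sum to at most $1/3+o(1)$, which contradicts Assumption 3. ∎

## B Auxiliary lemmas

For a linear form $\xi$ in $(Z,W,\varepsilon)$, let $\boldsymbol\xi\in\mathbb R^n$ contain its values on $n$ independent observations. The first lemma is Theorem 5.39 of Vershynin (2012), applied to an orthonormal basis.

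**Lemma 11.** *Under Assumption 1, fix a space of linear forms of dimension at most $cn$. With probability at least $1-2e^{-cn}$, every $\xi$ in this space satisfies $\frac n2\mathbb E\xi^2\le\|\boldsymbol\xi\|^2\le2n\,\mathbb E\xi^2$.*

**Lemma 12.** *Suppose that $\xi\in\mathbb R^n$ satisfies $\mathbb Ee^{\langle y,\xi\rangle}\le e^{v\|y\|^2/2}$ for all $y$, with $v>0$. If $P$ is a fixed orthogonal projection of rank $k$, then $\mathbb E\exp(\|P\xi\|^2/(4v))\le2^{k/2}$.*

*Proof.* Let $g\sim N(0,I_n)$ be independent of $\xi$. The left side equals $\mathbb E\exp(\langle Pg,\xi\rangle/\sqrt{2v})$. This is at most $\mathbb E\exp(\|Pg\|^2/4)=2^{k/2}$. ∎

**Lemma 13.** *Let $\mathcal H$ be a family of subsets of a finite set $I$, with VC dimension at most $k$, where $k\ge1$. Let $B$ contain each element of $I$ independently with probability $q$. Then*
$$\mathbb E\max_{H\in\mathcal H}\big||B\cap H|-q|H|\big|\le C\sqrt{kq|I|}.$$

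*Proof.* By symmetrization, the left side is at most $2\,\mathbb E\max_H|\sum_{j\in B\cap H}s_j|$, where the $s_j$ are independent signs. Given $B$, the chaining bound for VC classes bounds this expectation by $C\sqrt{k|B|}$ (Vershynin, 2018, Section 8.3). Now apply Jensen's inequality. ∎

**Lemma 14.** *Under Assumption 1, fix $\alpha_1,\dots,\alpha_N$ with $\log N\le cn$. Let $\hat\imath$ minimize the squared prediction error on $n$ fresh observations. With probability at least $1-C/n$,*
$$\mathcal E(\alpha_{\hat\imath})\le12\min_i\mathcal E(\alpha_i)+C\sigma^2\frac{\log(Nn)}{n}.$$

*Proof.* Put $\xi_i=X^\top\alpha_i-Z^\top\beta$, which is independent of $\varepsilon$. By a union bound, with probability at least $1-C/n$, every $\xi_i$ satisfies the conclusion of Lemma 11 and
$$2|\langle\boldsymbol\varepsilon,\boldsymbol\xi_i\rangle|\le2\gamma\sigma\|\boldsymbol\xi_i\|\sqrt{2\log(2Nn)}\le\tfrac12\|\boldsymbol\xi_i\|^2+C\sigma^2\log(Nn).$$
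The index $\hat\imath$ minimizes $\|\boldsymbol\xi_i\|^2-2\langle\boldsymbol\varepsilon,\boldsymbol\xi_i\rangle$. Hence $\|\boldsymbol\xi_{\hat\imath}\|^2\le3\|\boldsymbol\xi_i\|^2+C\sigma^2\log(Nn)$ for every $i$. Lemma 11 turns this into the stated bound. ∎
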